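# A short proof of Galántai's convergence theorem for the Nelder-Mead method

Claude

*Autonomous unpublished manuscript*

## Abstract

Galántai proved that the Nelder-Mead vertices converge geometrically to a common point under two hypotheses. First, certain contraction and shrink steps must outnumber the other steps by a prescribed margin. Second, the reduced matrices of these steps must be strict contractions in one induced norm, which he established, mostly by computer, in dimensions up to 8. We give a short proof of the theorem. We then prove the second hypothesis in every dimension, using an identity for a weighted sum of squared edge lengths. Neither proof needs eigenvalues or numerical data. The first hypothesis remains, and the limit need not be a stationary point.

**Keywords** Nelder-Mead simplex method · Convergence · Quadratic Lyapunov function

**Mathematics Subject Classification** 65K10 · 90C56

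## 1 Introduction

The Nelder-Mead method [12] seeks a minimum of $f:\mathbb R^n\to\mathbb R$ by moving a simplex whose vertices $x_1,\dots,x_{n+1}$ are listed by increasing function value. Put

$$x_c=\frac1n\sum_{i=1}^n x_i,\qquad x(\alpha)=x_c+\alpha\,(x_c-x_{n+1}).$$

In the version of [10], an iteration does one of two things. It replaces $x_{n+1}$ by $x(\alpha)$, where $\alpha=1$ (reflection), $\alpha=2$ (expansion) or $\alpha=\pm\frac12$ (contraction), or it replaces every $x_i$ by $(x_1+x_i)/2$ (shrink). The vertices are then sorted again. Comparisons of function values select the operation, but our arguments do not depend on how it is selected.

In 1998 McKinnon [11] showed that the vertices can tend to a nonstationary point of a strictly convex function. In the same year Lagarias, Reeds, Wright and Wright [10] showed that the diameters tend to zero when $n\le2$ and $f$ is strictly convex with bounded level sets.

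In 2006 Han and Neumann [7] studied runs on $f(x)=x^Tx$ with the best vertex fixed at the origin, and found that they slow down as $n$ grows.

In 2012 Lagarias, Poonen and Wright [9] proved convergence to the minimizer for the planar method without expansions, assuming that $f\in C^2$ has bounded level sets and a positive definite Hessian.

Wright [14] asked whether all vertices tend to one point. Galántai [3], improving on [2], showed that they need not, and gave a sufficient condition for it [3, Theorem 9]. His proof puts the transformation matrices into a common block triangular form, case by case, and analyzes infinite products of such matrices. The theorem assumes that a suitable matrix norm exists (Assumption (A) below). This is immediate for $n=1$, and for $2\le n\le8$ the norms were found by numerical optimization. Larger $n$ were left open. The matrix approach was continued in [4, 5], whose texts we could not consult. In 2025 the result was still quoted with the restriction $n\le8$ [1], and we know of no earlier proof of (A) for all $n$.

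Our aim is to simplify both the convergence proof and the verification of (A). Section 2 fixes the notation. Section 3 proves the theorem for every norm satisfying (A), with the original rate. Section 4 constructs such a norm for every $n$.

The matrix form, the two classes of steps, the counting condition and the idea of using an ellipsoidal norm are taken from [2, 3]. Recursions for the edge vectors occur in [7, 10]. Quadratic Lyapunov functions (see, e.g., Stein [13]) and the passage from summable steps to convergence are classical. The new ingredient is the identity of Lemma 1. The proofs use no result from these papers.

## 2 A matrix form of the Nelder-Mead method

Let $S=[x_1,\dots,x_{n+1}]\in\mathbb R^{d\times(n+1)}$ be any list of $n+1$ points. The method has $d=n$, but we also use $d=1$ and $d=n+1$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $e_i$ for the unit vectors and $e$ for the vector of ones. As in [3], let

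$$T(\alpha)=\begin{bmatrix}I_n&\frac{1+\alpha}{n}e\\0&-\alpha\end{bmatrix},\qquad T_{shr}=\tfrac12I_{n+1}+\tfrac12e_1e^T,$$

and $P_j=[e_1,\dots,e_{j-1},e_{n+1},e_j,\dots,e_n]$. Then

$$ST(\alpha)P_j=[x_1,\dots,x_{j-1},x(\alpha),x_j,\dots,x_n],$$

and $ST_{shr}$ is the shrunken simplex. Every iteration therefore has the form $S\mapsto SM$ with $M\in\mathcal T=\mathcal W_1\cup\mathcal W_2$, where

$$\begin{aligned}
\mathcal W_1&=\{T(\pm\tfrac12)P_j: j=1,2\}\cup\{T_{shr}P: P\text{ a permutation matrix}\},\\
\mathcal W_2&=\{T(\pm\tfrac12)P_j: 3\le j\le n+1\}\cup\{T(1)P_j:1\le j\le n\}\cup\{T(2)P_1\}.
\end{aligned}$$

Thus $\mathcal W_1$ consists of the shrinks and of the contractions whose new vertex is ranked first or second. After $k$ iterations the simplex is

$$S^{(k)}=[x_1^{(k)},\dots,x_{n+1}^{(k)}]=S^{(0)}M_1\cdots M_k\qquad(M_i\in\mathcal T).\tag{1}$$

Let $t_1(k)$ and $t_2(k)$ count the factors $M_1,\dots,M_k$ that lie in $\mathcal W_1$ and $\mathcal W_2$, respectively.

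Put $D=[e_2-e_1,\dots,e_{n+1}-e_1]$, so that $SD=[x_2-x_1,\dots,x_{n+1}-x_1]$. The columns of $D$ are a basis of the hyperplane $e^Tz=0$. Each $M\in\mathcal T$ maps this hyperplane into itself, because $e^TM=e^T$. Hence there is a unique $n\times n$ matrix $C(M)$ with

$$MD=D\,C(M).\tag{2}$$

With $F=[e_1,D]$, equation (2) shows that $C(M)$ is the lower right block of $F^{-1}MF$. These reduced matrices are thus exactly the matrices $C_i$ of [3].

## 3 The convergence theorem

**Assumption (A).** Some induced matrix norm $\|\cdot\|_\vartheta$ satisfies $\|C(M)\|_\vartheta<1$ for all $M\in\mathcal W_1$.

Since $\mathcal T$ is finite, such a norm admits constants $0<q<1\le Q$ with

$$\|C(M)\|_\vartheta\le q\quad(M\in\mathcal W_1),\qquad\|C(M)\|_\vartheta\le Q\quad(M\in\mathcal W_2).\tag{3}$$

The next statement contains Theorem 9 and Corollary 2 of [3]. Two hypotheses made there, nondegeneracy of $S^{(0)}$ and $q^{1-\kappa}\le Q$, are not needed.

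**Theorem 1** *Let an induced norm and constants $0<q<1\le Q$ satisfy (3), and let $\kappa\in\mathbb N$ satisfy $Q\le q^{-\kappa}$. Consider any sequence of the form (1) such that, for some $\mu\in(0,1)$ and $k_0$,*

$$t_1(k)\ge\mu k+\kappa\,t_2(k)\qquad(k\ge k_0).\tag{4}$$

*Then $\operatorname{diam}(S^{(k)})=O(q^{\mu k})$, and there is a point $\hat x$ with*

$$\|x_j^{(k)}-\hat x\|=O(q^{\mu k})\qquad(j=1,\dots,n+1).$$

*If $f$ is continuous at $\hat x$, then $f(x_j^{(k)})\to f(\hat x)$ for every $j$.*

*Proof* By (1) and (2), $S^{(k)}D=S^{(0)}D\,C(M_1)\cdots C(M_k)$. For $k\ge k_0$,

$$\|C(M_1)\cdots C(M_k)\|_\vartheta\le q^{t_1(k)}Q^{t_2(k)}\le q^{t_1(k)-\kappa t_2(k)}\le q^{\mu k}.$$

The columns of $S^{(k)}D$ are the edges $x_j^{(k)}-x_1^{(k)}$, and all matrix norms are equivalent. So there is a constant $\Gamma$ with $\delta_k:=\operatorname{diam}(S^{(k)})\le\Gamma q^{\mu k}$ for all $k$.

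Each vertex of $S^{(k+1)}$ either lies in the convex hull of the vertices of $S^{(k)}$, or is a point $x(\alpha)$ with $|\alpha|\le2$. In the second case it is within $2\delta_k$ of $x_c$, which lies in that hull. Hence

$$\|x_j^{(k+1)}-x_j^{(k)}\|\le3\delta_k\le3\Gamma q^{\mu k}.$$

Summing the geometric series shows that $x_j^{(k)}$ converges and lies within $3\Gamma q^{\mu k}/(1-q^\mu)$ of its limit. The $n+1$ limits coincide because $\delta_k\to0$. The last assertion follows by continuity. □

Taking $S^{(0)}=I_{n+1}$ gives the matrix version found in [3]: $M_1\cdots M_k=we^T+O(q^{\mu k})$ for some vector $w$.

## 4 Assumption (A) in all dimensions

### 4.1 A lemma on weighted edge lengths

We weight each edge according to the position of its later endpoint:

$$\Phi(S)=\sum_{1\le i<j\le n+1}\omega_j\|x_i-x_j\|^2,\qquad\omega_j=4n-3(j-1).$$

The weights fall in steps of 3 from $\omega_2=4n-3$ to $\omega_{n+1}=n$.

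We use two standard identities. For points $y_1,\dots,y_m$ with mean $\bar y$, and any point $z$,

$$\sum_i\|y_i-z\|^2=\sum_i\|y_i-\bar y\|^2+m\|z-\bar y\|^2,\qquad\sum_{i<j}\|y_i-y_j\|^2=m\sum_i\|y_i-\bar y\|^2.\tag{5}$$

The first follows by expanding the squares, and the second by summing the first over $z=y_1,\dots,y_m$.

Write $s=\sum_{j\le n}\|x_j-x_c\|^2$ and $r=\|x_{n+1}-x_c\|^2$. Applied to $x_1,\dots,x_n$, the identities give

$$\sum_{i<j\le n}\|x_i-x_j\|^2=ns,\qquad\sum_{j\le n}\|x_j-x_{n+1}\|^2=s+nr,\qquad\sum_{j\le n}\|x_j-x(\alpha)\|^2=s+n\alpha^2r.\tag{6}$$

**Lemma 1** *Let $\alpha=\pm\frac12$ and $v=x(\alpha)$, and let $S'$ be $ST(\alpha)P_1$ or $ST(\alpha)P_2$. Then*

$$\Phi(S)-\Phi(S')=3\sum_{j=1}^n j\,\|x_j-v\|^2.$$

*Proof* Exchanging the first two columns does not change $\Phi$, so we may take $S'=[v,x_1,\dots,x_n]$. In passing from $S$ to $S'$, each edge among $x_1,\dots,x_n$ loses weight 3. The edges at $x_{n+1}$, of weight $n$, disappear. The edge from $v$ to $x_j$ appears with weight $\omega_{j+1}=4n-3j$. By (6),

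$$\Phi(S)-\Phi(S')=3ns+n(s+nr)-4n\Big(s+\frac{nr}{4}\Big)+3\sum_{j=1}^n j\,\|x_j-v\|^2.$$

The first three terms cancel. □

### 4.2 The norm

**Theorem 2** *Assumption (A) holds for every $n\ge1$. With $N=n(4n+1)$, there is an induced norm satisfying (3) with*

$$q=\sqrt{1-3/N},\qquad Q=4.$$

*Proof* Let $U(S)=\sum_{i<j}\|x_i-x_j\|^2$ be the unweighted sum over all edges. It does not depend on the order of the vertices, and

$$nU(S)\le\Phi(S)\le(4n-3)U(S).\tag{7}$$

We compare $\Phi(S')$ with $\Phi(S)$ for $S'=SM$.

(i) Let $M\in\mathcal W_1$ be a contraction with new vertex $v$. Applying (5) to the columns of $S'$ with $z=v$ gives $U(S')\le(n+1)\sum_{j\le n}\|x_j-v\|^2$. Since $(4n-3)(n+1)=N-3$, inequality (7) and Lemma 1 yield

$$3\Phi(S')\le(N-3)\big(\Phi(S)-\Phi(S')\big),$$

that is, $\Phi(S')\le q^2\Phi(S)$.

(ii) A shrink halves every edge, so $U(S')=U(S)/4$. By (7) and $4n\le N$,

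$$\Phi(S')\le\Big(1-\frac3{4n}\Big)\Phi(S)\le q^2\Phi(S).$$

(iii) Let $M=T(\alpha)P_j\in\mathcal W_2$. By (6), $U(S)=(n+1)s+nr$ and $U(S')=(n+1)s+n\alpha^2r$. Hence $U(S')\le4U(S)$, and (7) gives $\Phi(S')\le16\,\Phi(S)$.

Now take $d=1$ and $S=[0,y]$, where $y\in\mathbb R^{1\times n}$. Then $\Phi([0,y])$ is a positive definite quadratic form in $y$, so it equals $\|yR\|^2$ for a nonsingular matrix $R$. Since $\Phi$ is translation invariant and $SMD=yC(M)$, we also have $\Phi(SM)=\|yC(M)R\|^2$. With $u=yR$, cases (i) and (ii) say that

$$\|u\,R^{-1}C(M)R\|\le q\|u\|\qquad(u\in\mathbb R^{1\times n},\ M\in\mathcal W_1).$$

Case (iii) gives the same bound on $\mathcal W_2$ with 4 in place of $q$. Thus (3) holds for $\|C\|_\vartheta=\|R^{-1}CR\|_2$, which is induced by the vector norm $\|R^{-1}x\|$. □

**Corollary 1** *Let $n\ge1$. Suppose that a run of the Nelder-Mead method satisfies*

$$t_1(k)\ge\mu k+n(4n+1)\,t_2(k)$$

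*for some $\mu\in(0,1)$ and all large $k$. Then all vertices converge to one point, with error $O\big(\exp(-\frac{3\mu k}{2n(4n+1)})\big)$.*

*Proof* In Theorem 2 we have $q\le\exp(-\frac3{2N})$, so $q^{-N}\ge\exp(\frac32)>4=Q$. Apply Theorem 1 with $\kappa=N$. □

The same argument with $S^{(0)}=I_{n+1}$ and $t_2(k)=0$ shows that every right infinite product of matrices from $\mathcal W_1$ converges. In the terminology of [3, 8], $\mathcal W_1$ is an RCP set for every $n$.

### 4.3 Remarks on the constants

These remarks are not used in the proofs above.

*Remark 1* For $n=2$ we have $\Phi([0,y])=7y_1^2-4y_1y_2+4y_2^2$. The matrix $R_0$ computed for $n=2$ in the appendix of [3] satisfies

$$R_0R_0^T\approx0.650\begin{bmatrix}7&-2\\-2&4\end{bmatrix},$$

so in the plane the two norms agree up to rounding. Our closed-form bounds are cruder than the computed ones. For $n=2$ and $n=8$ we get $\kappa=18$ and $264$, where [3] reports $6$ and $133$. Theorem 1 holds for every norm satisfying (3), so the computed constants can still be used in it.

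*Remark 2* Theorem 2 gives $1-q\ge3/(2N)\ge3/(10n^2)$, and no norm improves on the order $n^{-2}$. To see this, take the repeated inside contraction $M=T(-\frac12)P_2$ studied in [6, 7, 11]. The row $S=[0,\lambda^{n-1},\dots,\lambda,1]$ satisfies $SM=\lambda S$ whenever

$$p(\lambda):=2n\lambda^n-\sum_{i=1}^{n-1}\lambda^i-n=0.$$

We have $p(1)=1$, and $p(\lambda)\le(n+1)\lambda^n-n$ on $[0,1]$. Hence $p$ has a real zero

$$\lambda\ge(1+1/n)^{-1/n}\ge\exp(-1/n^2)>1-1/n^2.$$

By (2), $SD$ is a left eigenvector of $C(M)$ for this $\lambda$. Every induced norm satisfying (3) therefore has $1-q<1/n^2$.

## 5 Summary

Under Assumption (A) and the counting condition (4), the diameters decay geometrically. No vertex moves by more than three diameters in one step, so the vertices converge to a common point at the same rate. Assumption (A) holds in every dimension, because each step in $\mathcal W_1$ multiplies $\Phi$ by at most $1-3/(n(4n+1))$. As in [3], condition (4) is a hypothesis on the run and is not derived from properties of $f$. The limit need not be stationary: McKinnon's example [11] uses only steps from $\mathcal W_1$.
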